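# The Worst-Case Rate Exponent of the Generalized Bregman ADMM for a Convex Objective with a Nonconvex Splitting

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the generalized Bregman alternating direction method of multipliers (ADMM) of Yao and Lu when the objective is convex but its two summands need not be. The smooth summand has an $L_g$-Lipschitz gradient, the Hessian of the kernel lies between $I$ and $\kappa I$, and the relaxation factor $\alpha\in(0,2)$ and the penalty $\beta>L_g$ are constant. We prove that no choice of these parameters gives a dimension-free $O(1/k)$ rate for the objective error. This includes the classical ADMM. As $\beta/L_g\to\infty$, the best exponent valid for all such problems and kernels is $1-(\Gamma^2/2+o(1))(L_g/\beta)^2$, with an explicit constant $\Gamma=\Gamma(\alpha,\kappa)$. For the Euclidean kernel, $\Gamma$ is the distance from $1$ to the nearest integer multiple of $\alpha$. The constant vanishes exactly when $\kappa=1$ and $1/\alpha$ is an integer, and the loss in the exponent then has order $(L_g/\beta)^4$. For the classical ADMM the loss is asymptotic to $\frac12(L_g/\beta)^4$. The lower bounds for $K$ iterations use semialgebraic examples of dimension $O(\log K)$.

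**Keywords:** Generalized Bregman ADMM, Relaxation Factor, Nonconvex Splitting, Lower Bound, Convergence Rate

## 1. Introduction

Our subject is the linearly constrained problem

$$\min_{x,y}\ f(x)+g(y)\quad\text{s.t.}\quad Ax+y=b,\tag{1.1}$$

in which $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper and lower semicontinuous, $g:\mathbb R^m\to\mathbb R$ has an $L_g$-Lipschitz gradient, and $A$ has full column rank. Eliminating $y$ leaves the objective $\Psi(x)=f(x)+g(b-Ax)$.

The ADMM for (1.1) goes back to [1] [2]. Eckstein and Bertsekas [3] added a relaxation factor $\alpha\in(0,2)$, and Tan and Guo [4] replaced the quadratic penalty by a Bregman distance $D_h$. Yao and Lu [5] combined the two ideas in the generalized Bregman ADMM:

$$\begin{cases}
x^{k+1}=\arg\min_x\{f(x)-\langle\lambda^k,Ax\rangle+\frac\beta2\|Ax+y^k-b\|^2\},\\
y^{k+1}=\arg\min_y\{g(y)-\langle\lambda^k,y\rangle+\beta D_h(-y-(\alpha-1)y^k,\ \alpha(Ax^{k+1}-b))\},\\
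\lambda^{k+1}=\lambda^k-\beta\big(\nabla h(\alpha(Ax^{k+1}-b))-\nabla h(-y^{k+1}-(\alpha-1)y^k)\big).
\end{cases}\tag{1.2}$$

The Euclidean kernel $h=\frac12\|\cdot\|^2$ gives the method of [3]. If also $\alpha=1$, one obtains the classical ADMM.

When $f$ and $g$ are both convex, the Euclidean methods have an ergodic $O(1/k)$ rate whose constant does not depend on the dimension [6] [7]. Guo, Han and Yuan [8] treated the related Douglas-Rachford method for a strongly convex summand that compensates for a weakly convex one. For nonconvex problems, convergence to stationary points is known for large penalties [9], and Themelis and Patrinos [10] obtained tight penalty ranges for the relaxed Euclidean method. Yao and Lu [5] state convergence and rate theorems for (1.2) when $\beta$ is large, the iterates are bounded, and the Kurdyka-Łojasiewicz (KL) inequality holds. Their rate constants depend on the individual problem, and they introduce $\alpha$ as a means of acceleration.

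We ask how far such rates can be made uniform in the favorable case where $\Psi$ is convex. The natural target is $O(1/k)$. Indeed, forward-backward splitting with step $1/\beta<1/L_g$, applied in the variable $y$, is a Bregman proximal point method with kernel $\frac\beta2\|\cdot\|^2-g$. It therefore attains this rate however the objective is split [11].

The scheme (1.2) misses this target for all parameters. Put $\rho=L_g/\beta<1$. Let $p^*$ be the supremum of the exponents $p$ for which

$$\Psi(x^k)-\min\Psi\le C\beta\|y^0-y^*\|^2k^{-p}$$

holds with $C=C(p,\alpha,\kappa,\rho)$. The bound is required in all dimensions, for all problems with convex $\Psi$ and a solution $(x^*,y^*)$, all kernels with $I\preceq\nabla^2h\preceq\kappa I$, and all starts with $\lambda^0=\nabla g(y^0)$. We prove that $p^*<1$ and that, as $\rho\to0$,

$$1-p^*=\Big(\frac{\Gamma^2}{2}+o(1)\Big)\rho^2,\qquad
\Gamma=\min_{\tau\in\mathbb R}\Big\{\phi\sqrt{(\alpha-\tau)^2+s^2}+(1-\phi)\sqrt{\tau^2+s^2}\Big\}.\tag{1.3}$$

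Here $\phi$ is the fractional part of $1/\alpha$ and $s=(\kappa-1)/(2\kappa)$. When $\Gamma=0$, we show that $1-p^*$ has exact order $\rho^4$.

**Remark 1.1** The fractional part has a simple origin. When the iterates move slowly, $b-Ax^{k+1}$ is about $1/\alpha$ steps ahead of $y^k$. If it nearly coincides with a later iterate, the contribution of $\nabla g$ nearly telescopes. If it falls between two iterates, a small oscillation of $\nabla g$ can push every step away from the solution.

Two earlier ideas are related to our proofs. Gárciga Otero, Iusem and Svaiter [12] showed that constant relative errors can make proximal point iterates unbounded; see [13] for worst-case bounds on gradient descent with such errors. In our setting every subproblem is solved exactly and no parameter varies, so the task is to find how much drift the iteration can create by itself. The second idea is to prescribe a trajectory and then interpolate the functions, as in performance estimation [14]. The recent ADMM lower bound in [15] concerns a different quantity, the KKT residual for two convex summands. We know of no earlier lower bound that excludes the $O(1/k)$ objective rate in the present setting, even for $\alpha=\kappa=1$.

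Section 2 collects an extension theorem and two geometric lemmas. Section 3 proves the upper bound, constructs the examples and determines the exponent. Section 4 concludes.

## 2. Preliminaries

**Definition 2.1** A function $h\in C^2(\mathbb R^m)$ is a *$\kappa$-kernel* if $I\preceq\nabla^2h\preceq\kappa I$. Its Bregman distance is $D_h(w,w')=h(w)-h(w')-\langle\nabla h(w'),w-w'\rangle$.

**Remark 2.1** The number $\kappa$ is the constant $L_h$ of [5]. That paper assumes the D-Lipschitz condition
$$\|\nabla g(w)-\nabla g(w')\|\,\|w-w'\|\le L\big(D_h(w,w')+D_h(w',w)\big).$$
For a $\kappa$-kernel, this implies that $\nabla g$ is $L\kappa$-Lipschitz. Conversely, an $L_g$-Lipschitz gradient satisfies the condition with $L=L_g$.

**Lemma 2.1** (Wells [16]; see [17, Theorem 3.4]) Let $E$ be a subset of a Hilbert space and let $\rho>0$. Suppose that numbers $G_w$ and vectors $\pi_w$, $w\in E$, satisfy

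$$\Big|G_w-G_{w'}-\tfrac12\langle\pi_w+\pi_{w'},w-w'\rangle\Big|\le\frac\rho4\|w-w'\|^2-\frac1{4\rho}\|\pi_w-\pi_{w'}\|^2\tag{2.1}$$

for all $w,w'\in E$. Then some function $G$ with a $\rho$-Lipschitz gradient satisfies $G(w)=G_w$ and $\nabla G(w)=\pi_w$ on $E$. One may take $G+\frac\rho2\|\cdot\|^2$ to be the convex envelope of
$$z\mapsto\inf_{w\in E}\big\{G_w+\langle\pi_w,z-w\rangle+\tfrac\rho2\|z-w\|^2\big\}+\tfrac\rho2\|z\|^2.$$

For finite $E\subset\mathbb R^m$, this $G$ is semialgebraic by the theorems of Carathéodory and Tarski-Seidenberg.

**Definition 2.2** For $\alpha\in(0,2)$ and $\kappa\ge1$, write

$$\nu=\lfloor1/\alpha\rfloor,\qquad\phi=1/\alpha-\nu,\qquad\mu=\tfrac12(1+1/\kappa),\qquad s=\tfrac12(1-1/\kappa).$$

Define $\Gamma$ by (1.3), and fix a minimizer $\tau\in[0,\alpha]$ in that formula.

We have $\Gamma\ge s$, and $\Gamma=\alpha\min\{\phi,1-\phi\}$ if $s=0$. Hence $\Gamma=0$ exactly when $\kappa=1$ and $1/\alpha$ is an integer.

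**Lemma 2.2** i) If $\|P\|\le\phi$ and $\|Q\|\le1-\phi$, then $\|(\alpha-\tau)P-\tau Q\|+s\|P+Q\|\le\Gamma$.

ii) There are $X,Y_1,Y_2\ge0$, with $Y_2>0$ if $s>0$, such that
$$X^2+Y_1^2=\phi^2,\qquad X^2+Y_2^2=(1-\phi)^2,\qquad\alpha X+s(Y_1+Y_2)=\Gamma.$$

**Proof.** If $s=0$, then i) is the triangle inequality and ii) holds with $X=\min\{\phi,1-\phi\}$.

Let $s>0$, $R_1=\sqrt{(\alpha-\tau)^2+s^2}$ and $R_2=\sqrt{\tau^2+s^2}$. The optimality of $\tau$ gives
$$X:=\phi(\alpha-\tau)/R_1=(1-\phi)\tau/R_2.$$
Then ii) holds with $Y_1=\phi s/R_1$ and $Y_2=(1-\phi)s/R_2$.

For suitable unit vectors $w,w'$, the left side of i) equals $\langle P,(\alpha-\tau)w+sw'\rangle+\langle Q,-\tau w+sw'\rangle$. Put $t=\langle w,w'\rangle$. By concavity of the square root, this expression is at most
$$\phi\Big(R_1+\frac{(\alpha-\tau)st}{R_1}\Big)+(1-\phi)\Big(R_2-\frac{\tau st}{R_2}\Big)=\Gamma.\qquad\square$$

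**Lemma 2.3** There is a curve $v:\mathbb R\to\ell^2(\mathbb Z)$ with $\|v\|=\|v'\|=1$ and $v'$ Lipschitz, which uses $O(1+\sigma)$ coordinates on $[0,\sigma]$ and has the following property. For $0<\theta\le1/10$ and all $\sigma,t\in\mathbb R$,

$$\langle v(\sigma)-\theta^{-1}v'(\sigma),\,v(\sigma+t)\rangle\le e^{-t/\theta}.\tag{2.2}$$

For $t\le0$, the left side is at least $\langle v(\sigma),v(\sigma+t)\rangle$, which is nonnegative.

**Proof.** Let $w(x)=\cos^2x$ for $|x|\le\pi/2$ and $w(x)=0$ otherwise. Set
$$v(\sigma)_j=\sqrt{8/9}\;w\big(\sqrt3\,\sigma/2-j\pi/3\big).$$
Over three points spaced by $\pi/3$, the sums of $\cos^4x$, $\sin^22x$ and $\cos^22x$ are $9/8$, $3/2$ and $3/2$. Thus $\|v\|=\|v'\|=1$, and $v'$ is $\sqrt3$-Lipschitz. The count of coordinates is clear.

For $t\le0$, the left side of (2.2) is at most $1+|t|/\theta\le e^{-t/\theta}$, since $v'(\sigma)\perp v(\sigma)$.

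Let $0<t\le t_*:=2\pi/(3\sqrt3)<1.21$. Integrating $\langle v'(\sigma),v'(\sigma+t)\rangle\ge1-3t^2/2$ gives
$$\langle v'(\sigma),v(\sigma+t)\rangle\ge t-t^3/2>0.$$
Put $r=t/\theta$. Since $t(t+2\theta)\le2$, we have $t^2/2\le r/(2+r)$. The left side of (2.2) is therefore at most
$$1-r+\frac{r^2}{2+r}=\frac{2-r}{2+r}\le e^{-r}.$$

Let $t\ge t_*$. Put $B=\sqrt3/(2\theta)>8$ and $\psi(x)=\cos^2x+B\sin2x$. At most two coordinates contribute, and the left side of (2.2) equals $\frac89(\psi(x_1)w_1+\psi(x_2)w_2)$, where
$$x_1\in[-\pi/2,-\pi/6),\qquad x_2=x_1+\pi/3,\qquad w_i=w(x_i+\sqrt3\,t/2).$$
Note that $\psi(x_1)\le0$ and $x_1+\sqrt3\,t/2\ge x_2$. There are three cases.

- If $x_2\le-\pi/12$, then $\psi(x_2)\le1-B/2<0$.
- If $-\pi/12<x_2<0$, then $\psi(x_1)\le1-B/2$, $\psi(x_2)\le1$ and $w_2\le w_1$.
- If $x_2\ge0$, then $\psi(x_1)\le1-\sqrt3B/2$, $\psi(x_2)\le1+\sqrt3B/2$ and $w_2\le w_1/4$.

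In each case the sum is nonpositive, which proves (2.2).

The coordinates of $v$ are nonnegative, so we have also shown that $\langle v'(\sigma),v(\sigma+t)\rangle\ge0$ for all $t\ge0$. By the symmetry $v(-\sigma)_j=v(\sigma)_{-j}$, this inner product is nonpositive for $t\le0$. The last assertion follows. $\square$

## 3. Convergence Analysis

We work with the following class of instances.

**Assumption A.** The parameters satisfy $\alpha\in(0,2)$, $\kappa\ge1$ and $\rho=L_g/\beta\in(0,1)$. Moreover:

i) $f$ is proper and lower semicontinuous, $\nabla g$ is $L_g$-Lipschitz, $A$ has full column rank, and $h$ is a $\kappa$-kernel;

ii) $\Psi$ is convex and has a minimizer $x^*$, and we put $y^*=b-Ax^*$;

iii) $\lambda^0=\nabla g(y^0)$.

Condition iii) is a normalization, because (1.2) always gives $\lambda^{k+1}=\nabla g(y^{k+1})$.

Put $G(z)=g(-z)/\beta$. Define $\Phi(Ax-b)=(\Psi(x)-\Psi(x^*))/\beta$, with $\Phi=+\infty$ at all other points. Then $\Phi$ is convex and $\nabla G$ is $\rho$-Lipschitz. We use the variables

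$$z_k=-y^k,\quad u_k=Ax^{k+1}-b,\quad r_k=u_k-z_k,\quad d_k=z_{k+1}-z_k,\quad\Delta_k=\nabla G(z_{k+1})-\nabla G(z_k).$$

Since $\rho<1$, both subproblems in (1.2) are strongly convex. The iteration is therefore well defined and equivalent to its optimality conditions:

$$\xi_k:=\nabla G(u_k)-\nabla G(z_k)-r_k\in\partial\Phi(u_k),\tag{3.1}$$

$$\Delta_k=\nabla h(\alpha u_k)-\nabla h(\alpha u_k-q_k),\qquad q_k:=\alpha r_k-d_k.\tag{3.2}$$

By (3.2), $\Delta_k=H_kq_k$ for a symmetric matrix $H_k$ with spectrum in $[1,\kappa]$. As $\|H_k^{-1}-\mu I\|\le s$, we obtain

$$\alpha r_k=d_k+\mu\Delta_k+e_k,\qquad\|e_k\|\le s\|\Delta_k\|.\tag{3.3}$$

**Definition 3.1** Let $\mathcal R_k$ be the supremum of $(\Psi(x^k)-\Psi(x^*))/(\beta\|y^0-y^*\|^2)$ over all dimensions and all instances satisfying Assumption A with given $\alpha,\kappa,\rho$ and with $y^0\ne y^*$. The *worst-case exponent* is
$$p^*(\alpha,\kappa,\rho)=\sup\{p\in\mathbb R:\mathcal R_k=O(k^{-p})\}.$$

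The first three lemmas bound $\mathcal R_k$ from above. They use only (3.1) and (3.3), so we translate the variables to have $Ax^*-b=0$. Then $\Phi(0)=\min\Phi=0$ and $\|z_0\|=\|y^0-y^*\|$. In these lemmas Assumption A holds and $\rho$ is sufficiently small in terms of $\alpha$. The constants $C$ and those in $O(\cdot)$ depend only on $\alpha$, while $C_\rho$ may also depend on $\rho$. We write

$$\delta_k=\xi_{k+1}-\xi_k,\qquad S_k=\sum_{i=0}^{\nu}\|\delta_{k+i}\|^2,\qquad c_\alpha=\frac{2\alpha}{2-\alpha}.$$

**Lemma 3.1** We have

$$\|r_k+\xi_k\|+\|d_k+\alpha\xi_k\|\le C\rho\|\xi_k\|,\qquad\|\xi_{k+1}\|\le2\|\xi_k\|.\tag{3.4}$$

For every $\Lambda\ge1$, the quantity $\mathcal E_k=\Phi(u_k)+2c_\alpha\Lambda\sum_{i=0}^\nu\|\xi_{k+i}\|^2$ satisfies

$$\mathcal E_k-\mathcal E_{k+1}\ge\big(\alpha-C(\rho+\Lambda^{-1}+\Lambda\rho^2)\big)\|\xi_k\|^2+\Lambda S_k.\tag{3.5}$$

**Proof.** Relations (3.1) and (3.3) give $\|r_k+\xi_k\|\le\rho\|r_k\|$ and $\|\alpha r_k-d_k\|\le\rho\|d_k\|$. This proves the first inequality in (3.4), and hence
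$$u_{k+1}-u_k=d_k+r_{k+1}-r_k=-\alpha\xi_k-\delta_k+O\big(\rho\|\xi_k\|+\rho\|\delta_k\|\big).$$
Monotonicity of $\partial\Phi$ gives $\langle\delta_k,u_{k+1}-u_k\rangle\ge0$, so
$$\frac\alpha2\big(\|\xi_{k+1}\|^2-\|\xi_k\|^2\big)+\Big(1-\frac\alpha2\Big)\|\delta_k\|^2\le C\rho\|\delta_k\|\big(\|\xi_k\|+\|\delta_k\|\big).$$
For small $\rho$, the right side is at most $\frac12(1-\frac\alpha2)\|\delta_k\|^2+C\rho^2\|\xi_k\|^2$. Thus

$$\|\delta_k\|^2\le c_\alpha\big(\|\xi_k\|^2-\|\xi_{k+1}\|^2\big)+C\rho^2\|\xi_k\|^2,\tag{3.6}$$

which implies the second inequality in (3.4). Convexity now yields
$$\begin{aligned}\Phi(u_k)-\Phi(u_{k+1})&\ge\langle\xi_k+\delta_k,u_k-u_{k+1}\rangle\ge(\alpha-C\rho)\|\xi_k\|^2-C\|\xi_k\|\|\delta_k\|\\&\ge(\alpha-C\rho-C\Lambda^{-1})\|\xi_k\|^2-\Lambda S_k.\end{aligned}$$
Adding $2\Lambda$ times the sum of (3.6) over the indices $k,\dots,k+\nu$ proves (3.5). $\square$

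**Lemma 3.2** One can choose $\Lambda$ so that $\mathcal E_k$ is nonincreasing and there are numbers $W_k\ge0$ with $W_0+\mathcal E_0\le C_\rho\|z_0\|^2$ and

$$W_{k+1}-W_k\le-\alpha\mathcal E_k+2\sqrt{\alpha\gamma W_k(\mathcal E_k-\mathcal E_{k+1})}.\tag{3.7}$$

Here one may take

$$\gamma=\begin{cases}\frac12(\Gamma^2+C\rho)\rho^2&\text{in all cases},\\ C\rho^4&\text{if }\Gamma=0,\\ \frac12(1+C\rho)\rho^4&\text{if }\alpha=\kappa=1.\end{cases}\tag{3.8}$$

**Proof.** Split $\Delta_{k+\nu}=P_k+Q_k$, where
$$P_k=\nabla G(u_k)-\nabla G(z_{k+\nu}),\qquad Q_k=\nabla G(z_{k+\nu+1})-\nabla G(u_k),$$
and put $\eta_k=(\alpha-\tau)P_k-\tau Q_k-e_{k+\nu}$. Relations (3.1) and (3.3) combine into the identity

$$d_k+\mu\Delta_k-\alpha\sum_{i=0}^{\nu-1}\Delta_{k+i}-\tau\Delta_{k+\nu}+e_k-e_{k+\nu}=-\alpha\xi_k+\eta_k.\tag{3.9}$$

*Step 1: the size of $\eta_k$.* By (3.4) and $1-\nu\alpha=\alpha\phi$,
$$\begin{aligned}u_k-z_{k+\nu}&=-\alpha\phi\,\xi_k+O\big(\rho\|\xi_k\|+\sqrt{S_k}\big),\\ z_{k+\nu+1}-u_k&=-\alpha(1-\phi)\xi_k+O\big(\rho\|\xi_k\|+\sqrt{S_k}\big).\end{aligned}$$
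Hence, up to errors $O(\rho^2\|\xi_k\|+\rho\sqrt{S_k})$, the vectors $P_k$ and $Q_k$ have norms at most $\rho\alpha\phi\|\xi_k\|$ and $\rho\alpha(1-\phi)\|\xi_k\|$. Since $\|e_{k+\nu}\|\le s\|P_k+Q_k\|$, Lemma 2.2 i) gives

$$\|\eta_k\|\le\rho\big((\alpha\Gamma+C\rho)\|\xi_k\|+C\sqrt{S_k}\big).\tag{3.10}$$

We claim that, with $\gamma$ of the form (3.8),

$$\mathcal E_k-\mathcal E_{k+1}\ge\frac\alpha2\|\xi_k\|^2,\qquad\|\eta_k\|^2\le2\alpha\gamma(\mathcal E_k-\mathcal E_{k+1}).\tag{3.11}$$

In general, take $\Lambda=1/\rho$. Then (3.5), (3.10) and the Cauchy-Schwarz inequality give
$$\|\eta_k\|^2\le\rho^2\Big(\frac{(\alpha\Gamma+C\rho)^2}{\alpha-C\rho}+C\rho\Big)(\mathcal E_k-\mathcal E_{k+1}).$$
If $\Gamma=0$, take $\Lambda=c/\rho^2$ with $c=c(\alpha)>0$ small, and use $\|\eta_k\|^2\le C\rho^4(\|\xi_k\|^2+S_k/\rho^2)$. If $\alpha=\kappa=1$, then $\tau=0$ and $u_k-z_{k+1}=\Delta_k$. In this case $\|\eta_k\|\le\rho^2\|d_k\|\le(1+C\rho)\rho^2\|\xi_k\|$, and we take $\Lambda=1/\rho$. This proves (3.11).

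*Step 2: telescoping the left side of (3.9).* Let $D(z)=G(0)-G(z)+\langle\nabla G(z),z\rangle$. The descent lemma gives
$$|D(z)|\le\tfrac\rho2\|z\|^2,\qquad|D(z_{j+1})-D(z_j)-\langle\Delta_j,z_j\rangle|\le\tfrac\rho2\|d_j\|^2.$$
Define
$$V_k=\tfrac12\|z_k\|^2+\mu D(z_k)-\tau D(z_{k+\nu})-\sum_{i=0}^{\nu-1}\big(\alpha D(z_{k+i})+\langle e_{k+i},z_{k+i}\rangle\big).$$
By (3.4), the points $u_k,z_{k+1},\dots,z_{k+\nu+1}$ lie within $C\|\xi_k\|$ of $z_k$. Consequently
$$\big|V_k-\tfrac12\|z_k\|^2\big|\le C\rho\big(\|z_k\|^2+\|\xi_k\|^2\big),$$
and $V_{k+1}-V_k$ equals the inner product of the left side of (3.9) with $z_k$, up to $O(\|\xi_k\|^2)$. Since $\langle\xi_k,u_k\rangle\ge\Phi(u_k)\ge\mathcal E_k-C_\rho\|\xi_k\|^2$, we obtain
$$V_{k+1}-V_k\le-\alpha\mathcal E_k+\|\eta_k\|\|z_k\|+C_\rho\|\xi_k\|^2.$$
Let $W_k=V_k+M\mathcal E_k$, with $M$ large in terms of $\alpha$ and $\rho$. The first inequality of (3.11) gives
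$$W_{k+1}-W_k\le-\alpha\mathcal E_k+\|\eta_k\|\|z_k\|,\qquad W_k\ge(\tfrac12-C\rho)\|z_k\|^2.$$
The second inequality of (3.11) then yields (3.7), after $C$ is enlarged in (3.8).

Finally, $0\le\Phi(u_0)\le\langle\xi_0,z_0+r_0\rangle\le\|\xi_0\|\|z_0\|-\frac12\|\xi_0\|^2$. So $\|\xi_0\|\le2\|z_0\|$ and $\Phi(u_0)\le\|z_0\|^2$, which bounds $W_0+\mathcal E_0$. $\square$

**Lemma 3.3** For $k\ge1$ we have $\Phi(u_k)\le C_\rho\|z_0\|^2k^{-1/(1+\gamma)}$. In particular, $1-p^*\le\gamma$.

**Proof.** We may assume $\mathcal E_k>0$. For $j<k$, put $\vartheta_j=1-\mathcal E_{j+1}/\mathcal E_j\in[0,1)$. The last term of (3.7) at index $j$ is at most $\alpha\mathcal E_j+\gamma\vartheta_jW_j$. Thus
$$W_{j+1}\le(1+\gamma\vartheta_j)W_j\le(1-\vartheta_j)^{-\gamma}W_j,$$
and so $W_j\le W_0(\mathcal E_0/\mathcal E_j)^\gamma$. The same term is also at most $\frac\alpha2\mathcal E_j+2\gamma\vartheta_jW_j$. Summing (3.7) with this bound gives
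$$\frac{\alpha k}2\mathcal E_k\le W_0+2\gamma W_0\mathcal E_0^\gamma\int_{\mathcal E_k}^{\mathcal E_0}t^{-1-\gamma}\,dt\le2W_0(\mathcal E_0/\mathcal E_k)^\gamma.$$
The claim follows because $\Phi(u_k)\le\mathcal E_k$. $\square$

We now construct trajectories that match this bound. We work in the real Hilbert space $\ell^2(\mathbb Z)\oplus\mathbb C$. The first component follows the curve of Lemma 2.3 while drifting away from the origin, and the second carries a small oscillation. From here on, $z_k,u_k,\xi_k,\Delta_k,q_k$ denote explicitly defined vectors, which will be shown to satisfy (3.1) and (3.2).

Fix $\alpha$, $\kappa$ and $\varepsilon\in(0,1)$. We choose $\rho$ small first and a number $T\ge1$ large afterwards. The constants in $O(\cdot)$ do not depend on $\rho$, $T$ or $k$. The notation $o(\cdot)$ refers to $T\to\infty$ with $\rho$ fixed, uniformly in $k\ge0$.

If $\Gamma>0$, take $X,Y_1,Y_2$ from Lemma 2.2 and set
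$$\zeta=-1,\qquad c_0=(1-\varepsilon)\frac{Y_2+Y_1}2,\qquad c_1=(1-\varepsilon)\frac{Y_2-Y_1}2,\qquad\bar X=(1-\varepsilon)X.$$
If $\Gamma=0$, so that $\alpha=1/\nu$, set
$$\zeta=e^{i\pi/\nu},\qquad c_0=c_1=\frac{1-\varepsilon}2,\qquad\bar X=(1-\varepsilon)^2\rho.$$
In both cases, put
$$c_2=c_1\zeta^\nu-c_0,\qquad c_3=\frac{\alpha c_2}{\zeta-1}-\mu c_0,\qquad\theta=\frac\rho2\big(\alpha\bar X+(1-\varepsilon)sc_0|\zeta-1|\big),\qquad a=\frac{\theta^2}{1+\theta^2}.$$
Then $0<\theta=O(\rho)$. For small $\rho$ we have $\theta\le1/10$ and

$$2a\ge\tfrac12(1-\varepsilon)^5\Gamma^2\rho^2\ \text{ if }\Gamma>0,\qquad2a\ge\tfrac12(1-\varepsilon)^5\alpha^2\rho^4\ \text{ if }\Gamma=0.\tag{3.12}$$

Let
$$t_k=T+k,\qquad\sigma_k=\frac a\theta\log\frac{t_k}T,\qquad\omega_k=\frac a\theta\,t_k^{a-1},\qquad v_k=v(\sigma_k),\qquad v_k'=v'(\sigma_k).$$
The numbers $\omega_k$ decrease, and they will be the approximate step lengths. Define

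$$\begin{aligned}
u_k&=t_k^av_k+\rho\omega_k(c_2+c_3)\zeta^k,&\xi_k&=\alpha^{-1}\omega_k(\theta v_k-v_k'),\\
\pi_k&=\rho\omega_kc_0\zeta^k,&\hat\pi_k&=\rho\omega_k(\bar Xv_k+c_1\zeta^{k+\nu}),\\
\Delta_k&=\pi_{k+1}-\pi_k,&q_k&=\mu\Delta_k-(1-\varepsilon)s\|\Delta_k\|v_k,\\
\hat r_k&=\hat\pi_k-\pi_k-\xi_k,&\hat z_k&=u_k-\hat r_k.
\end{aligned}$$

Finally, define

$$z_0=\hat z_0,\qquad z_{k+1}=z_k+\alpha(u_k-z_k)-q_k,\qquad\tilde\pi_k=\pi_k+\xi_k+u_k-z_k.\tag{3.13}$$

**Lemma 3.4** Assign to $z_k$ the value $0$ and the gradient $\pi_k$. Assign to $u_k$ the value $\frac12\langle\tilde\pi_k+\pi_{k+\nu},u_k-z_{k+\nu}\rangle$ and the gradient $\tilde\pi_k$. For small $\rho$ and large $T$, all these points are distinct and the data satisfy (2.1). Moreover, $\|u_j-u_k\|\ge\omega_k/2$ for $j>k$.

**Proof.** *Step 1: expansions.* Since $v'$ is Lipschitz,
$$\hat z_{k+1}-\hat z_k=\omega_k(v_k'+\theta v_k)+\rho\omega_kc_3(\zeta-1)\zeta^k+o(\omega_k).$$
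By the definitions of $\theta$ and $c_3$, the vector $\alpha\hat r_k-q_k$ has the same expansion. Hence
$$z_{k+1}-\hat z_{k+1}=(1-\alpha)(z_k-\hat z_k)+o(\omega_k).$$
As $|1-\alpha|<1$ and $\omega_k/\omega_{k+1}=1+o(1)$, induction gives $z_k=\hat z_k+o(\omega_k)$. It follows that $\tilde\pi_k=\hat\pi_k+o(\omega_k)$. It also follows that, for each fixed $i$,

$$z_{k+i}-z_k=\omega_k\big[i(v_k'+\theta v_k)+\rho c_3(\zeta^i-1)\zeta^k\big]+o(\omega_k),\tag{3.14}$$

$$u_k-z_{k+\nu}=\omega_k\big[\phi v_k'+(\rho\bar X-(2\nu+\phi)\theta)v_k+\rho(c_2+(1-\zeta^\nu)c_3)\zeta^k\big]+o(\omega_k).\tag{3.15}$$

The gradients assigned to $z_k$ and $u_k$ are $O(\rho\omega_k)$, and they are orthogonal to $v_k'$ up to $o(\omega_k)$. By (3.15), the assigned values are $O(\rho^2\omega_k^2)$ for large $T$.

Now consider $w\in\{z_k,u_k\}$ and $w'\in\{z_j,u_j\}$ with $j\ge k$.

*Step 2: distant indices.* The bounds just obtained give a constant $J\ge1$, independent of $\rho$, such that (2.1) holds whenever $\|w-w'\|\ge J\omega_k$. Also,
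$$w'-w=t_j^av_j-t_k^av_k+O(\omega_k).$$
Let $J'$ be a large constant. If $J'<j-k\le2J'/\theta$, then $\|t_j^av_j-t_k^av_k\|\ge(j-k-o(1))\omega_k$. If $j-k>2J'/\theta$, this norm is at least $t_j^a-t_k^a\ge(2J'-o(1))\omega_k$. We can therefore fix $J'$, independently of $\rho$, so that $j-k>J'$ implies $\|w-w'\|\ge J\omega_k$.

*Step 3: nearby indices with different labels.* Let $j-k\le J'$. Give $z_i$ the label $i$ and $u_i$ the label $i+\nu+\phi$, and let $l,l'$ be the labels of $w,w'$. By (3.14) and (3.15), for large $T$,
$$w'-w=\omega_k\big((l'-l)v_k'+O(\rho)\big).$$
For integers $i$, put $\psi_i=c_0\zeta^i$. If $\phi>0$, also put $\psi_{i+\phi}=\bar Xv_k+c_1\zeta^i$. The gradients at $w$ and $w'$ are then $\rho\omega_k(\psi_l+O(\rho))$ and $\rho\omega_k(\psi_{l'}+O(\rho))$. This remains true when $\phi=0$, since in that case $c_1=c_0$ and $\bar X=O(\rho)$.

Every $\psi_l$ is orthogonal to $v_k'$. If $\phi>0$, Lemma 2.2 ii) gives
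$$\|\psi_{i+\phi}-\psi_i\|=(1-\varepsilon)\phi,\qquad\|\psi_{i+1}-\psi_{i+\phi}\|=(1-\varepsilon)(1-\phi).$$
If $\phi=0$, then $\|\psi_{i+1}-\psi_i\|\le2c_0=1-\varepsilon$. In both cases $\|\psi_l-\psi_{l'}\|\le(1-\varepsilon)|l-l'|$.

The left side of (2.1) is thus $O(\rho^2\omega_k^2)$, and the right side is at least $\frac14\rho\omega_k^2(\varepsilon|l-l'|^2-O(\rho))$. Different labels are separated by a positive amount depending only on $\alpha$. So for small $\rho$ and $l\ne l'$, the points are distinct and (2.1) holds. Steps 2 and 3 also give $\|u_j-u_k\|\ge\omega_k/2$ for $j>k$.

*Step 4: equal labels.* It remains to treat the pair $u_k,z_{k+\nu}$ when $\phi=0$. The left side of (2.1) vanishes by the choice of values, so it suffices to prove

$$\|\tilde\pi_k-\pi_{k+\nu}\|<\rho\|u_k-z_{k+\nu}\|.\tag{3.16}$$

The left side of (3.16) is $\rho\omega_k\bar X+o(\omega_k)$.

If $\Gamma>0$, then $\bar X=0$, while (3.15) gives $\|u_k-z_{k+\nu}\|\ge(2\nu\theta-o(1))\omega_k$ with $\nu\ge1$. So (3.16) holds for large $T$.

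If $\Gamma=0$, then $\zeta^\nu=-1$, $\mu=1$ and $\alpha\le1$. Since $\operatorname{Re}\frac1{\zeta-1}=-\frac12$, we have
$$\operatorname{Re}(c_2+2c_3)=-(4-2\alpha)c_0\le-(1-\varepsilon).$$
By (3.15), the right side of (3.16) is at least $(1-\varepsilon)\rho^2\omega_k-o(\omega_k)$. The left side is $(1-\varepsilon)^2\rho^2\omega_k+o(\omega_k)$, so (3.16) again holds for large $T$. $\square$

Fix a horizon $K\ge2$. Since $\sigma_{K+1}\le\log(K+2)$, all the vectors above with index at most $K+1$ lie in a coordinate subspace $\mathbb R^m$ with $m=O(\log K)$.

**Lemma 3.5** For small $\rho$ and large $T$, both independent of $K$, there is a semialgebraic $\kappa$-kernel $h$ on $\mathbb R^m$ such that
$$\nabla h(\alpha u_k)-\nabla h(\alpha u_k-q_k)=\Delta_k\qquad(0\le k\le K).$$

**Proof.** If $\kappa=1$, then $q_k=\Delta_k$ and we take $h=\frac12\|\cdot\|^2$.

Let $\kappa>1$. Then $\Delta_k\ne0$ and $\Delta_k\perp v_k$, so the ratio
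$$\varrho=\big\|\Delta_k-\tfrac{\kappa+1}2q_k\big\|\big/\|q_k\|$$
depends only on $\varepsilon$ and $\kappa$. It satisfies $\varrho<(\kappa-1)/2$, because
$$\big\|\Delta_k-\tfrac{\kappa+1}2q_k\big\|^2-\big(\tfrac{\kappa-1}2\big)^2\|q_k\|^2=\kappa\big(\|q_k-\mu\Delta_k\|^2-s^2\|\Delta_k\|^2\big)<0.$$
Using a reflection, choose a symmetric matrix $N_k$ of norm $\varrho$ with $N_kq_k=\Delta_k-\frac{\kappa+1}2q_k$.

Let $\chi_1:[0,\infty)\to[0,1]$ be a $C^2$ piecewise polynomial equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For a positive integer $M$, let $\chi(t)=\chi_1(t^{1/M})$. Then $|t\chi'(t)|+|t^2\chi''(t)|=O(1/M)$. Define
$$h(w)=\frac{\kappa+1}4\|w\|^2+\frac12\sum_{k=0}^K\chi\Big(\frac{\|w-\alpha u_k\|}{\|q_k\|}\Big)\big\langle N_k(w-\alpha u_k),w-\alpha u_k\big\rangle.$$
The $k$-th correction term is $C^2$, and its Hessian has norm at most $\varrho(1+O(1/M))$. Fix $M=M(\varepsilon,\kappa)$ so that this is at most $(\kappa-1)/2$.

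That term is supported in the ball of radius $2^M\|q_k\|=O(\rho\omega_k)$ about $\alpha u_k$. By Lemma 3.4, these balls are disjoint for small $\rho$. Hence $h$ is a $\kappa$-kernel, and the required gradient difference equals $\frac{\kappa+1}2q_k+N_kq_k=\Delta_k$. $\square$

We can now prove the main results.

**Theorem 3.1 (Lower bound)** Let $\alpha\in(0,2)$, $\kappa\ge1$ and $\varepsilon\in(0,1)$. For every sufficiently small $\rho=L_g/\beta$, there are $a>0$ satisfying (3.12) and $c>0$ with the following property. For every $K\ge2$, there is an instance satisfying Assumption A, of dimension $O(\log K)$, with $A=I$, $b=0$, semialgebraic $f,g,h$ and a unique solution, such that for all $1\le k\le K$,

$$\Psi(x^k)-\Psi(x^*)\ge c\beta\|y^0-y^*\|^2k^{-1+2a},\qquad\|x^k-x^*\|\ge c\|y^0-y^*\|k^a.$$

The first inequality also holds with $x^k$ replaced by the average $(x^1+\dots+x^k)/k$.

**Proof.** Fix $\rho$ and $T$ as in Lemmas 3.4 and 3.5. Lemma 2.1 gives a semialgebraic $G$ on $\mathbb R^m$, with a $\rho$-Lipschitz gradient, such that $\nabla G(z_k)=\pi_k$ and $\nabla G(u_k)=\tilde\pi_k$ for $k\le K+1$. Take $h$ from Lemma 3.5.

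By (2.2) and the identity $a/\theta^2=1-a$, for all $j$ and $k$,

$$\langle\xi_j,u_k\rangle=\frac a\alpha t_j^{a-1}t_k^a\langle v_j-\theta^{-1}v_j',v_k\rangle\le\frac a\alpha t_j^{a-1}t_k^a\Big(\frac{t_j}{t_k}\Big)^{1-a}=\frac a\alpha t_k^{2a-1},\tag{3.17}$$

with equality for $j=k$. Set
$$\Phi(u)=\max\Big\{\varepsilon_K\|u\|,\ \max_{0\le j\le K}\langle\xi_j,u\rangle\Big\},$$
where $\varepsilon_K>0$ is so small that the first term is inactive at $u_0,\dots,u_K$. Then $\Phi$ is convex and has the unique minimizer $0$. By (3.17),
$$\Phi(u_k)=\frac a\alpha t_k^{2a-1},\qquad\xi_k\in\partial\Phi(u_k)\qquad(0\le k\le K).$$

Take $f=\beta(\Phi-G)$, $g(y)=\beta G(-y)$, $y^0=-z_0$ and $\lambda^0=\nabla g(y^0)$. Then $\Psi=\beta\Phi$ and Assumption A holds. By (3.13) and Lemma 3.5, our vectors satisfy (3.1) and (3.2). The subproblems have unique solutions, so (1.2) generates $x^{k+1}=u_k$ and $y^k=-z_k$ for $k\le K$.

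The vector $z_0$ is nonzero for large $T$ and does not depend on $K$. Also, $\|u_k\|\ge t_k^a$ and $k+1\le t_k\le T(k+1)$. The two stated inequalities follow.

For the averages, Lemma 2.3 gives
$$\langle\xi_k,u_j\rangle\ge\frac a\alpha t_k^{a-1}t_j^a\langle v_k,v_j\rangle\ge0\qquad(j\le k).$$
If $k/2\le j\le k$, then $t_j\ge t_k/2$ and $|\sigma_k-\sigma_j|\le1$, so $\langle v_k,v_j\rangle\ge1/2$. The average $\bar u$ of $u_0,\dots,u_k$ therefore satisfies $\Phi(\bar u)\ge\langle\xi_k,\bar u\rangle\ge\Phi(u_k)/8$. $\square$

**Remark 3.1** When $\alpha$ lies in the interval allowed in [5] and $\beta/L_g$ is large, these examples satisfy the hypotheses of [5, Theorem 3.1]. The D-Lipschitz condition holds by Remark 2.1. The augmented Lagrangian is semialgebraic, hence a KL function [18]. The whole sequence is bounded because $\mathcal E_k$ is nonincreasing and $\Phi$ is coercive. There is no conflict with the rates in [5], whose constants may depend on the instance.

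**Remark 3.2** For $\kappa=1$, we may apply Lemma 2.1 to all indices at once and take $\Phi=\max\{0,\sup_j\langle\xi_j,\cdot\rangle\}$. This gives a single problem in Hilbert space, with a convex objective that attains its minimum, for which $\|x^k\|\to\infty$. In particular, this can happen for the classical ADMM with an arbitrarily large ratio $\beta/L_g$.

**Theorem 3.2 (Convergence rate)** Fix $\alpha\in(0,2)$ and $\kappa\ge1$, and let $p^*=p^*(\alpha,\kappa,\rho)$ be as in Definition 3.1.

i) For every $\rho\in(0,1)$, we have $p^*<1$.

ii) If $\kappa>1$ or $1/\alpha$ is not an integer, then $\Gamma>0$ and
$$\lim_{\rho\to0}\frac{1-p^*}{\rho^2}=\frac{\Gamma^2}2.$$

iii) If $\kappa=1$ and $1/\alpha$ is an integer, then
$$\frac{\alpha^2}2\le\liminf_{\rho\to0}\frac{1-p^*}{\rho^4}\le\limsup_{\rho\to0}\frac{1-p^*}{\rho^4}<\infty.$$

iv) For the classical ADMM, $\alpha=\kappa=1$,
$$\lim_{\rho\to0}\frac{1-p^*}{\rho^4}=\frac12.$$

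**Proof.** Fix $\varepsilon\in(0,1)$. For small $\rho$, Theorem 3.1 gives $\mathcal R_K\ge cK^{-1+2a}$ for all $K\ge2$. Together with Lemma 3.3, this yields
$$2a\le1-p^*\le\gamma.$$
Insert (3.8) and (3.12), let $\rho\to0$, and then let $\varepsilon\to0$. This proves ii), iii) and iv). The class of instances grows with $\rho$, so $p^*$ is nonincreasing in $\rho$. Hence i) follows from ii) and iii). $\square$

**Remark 3.3** For the Euclidean kernel, [5] allows $2/3<\alpha<2$, and on this interval $\Gamma=|\alpha-1|$. Thus, once $\beta/L_g$ is large enough, each fixed $\alpha\ne1$ in the interval has a strictly worse worst-case exponent than $\alpha=1$. For $\kappa>1$, the inequality $\Gamma\ge(\kappa-1)/(2\kappa)$ shows that no relaxation factor removes the loss of order $\rho^2$. This last statement concerns the worst $\kappa$-kernel, not each individual kernel.

## 4. Conclusion

Convexity of the objective, without convexity of its summands, does not give the generalized Bregman ADMM a dimension-free $O(1/k)$ rate for any $\alpha\in(0,2)$ and $\beta>L_g$. For large penalties, formula (1.3) gives the exact leading coefficient of the loss in the exponent caused jointly by the relaxation and the kernel. The loss drops from second to fourth order in $L_g/\beta$ precisely for the Euclidean kernel with $\alpha=1,\frac12,\frac13,\dots$, and for the classical ADMM its coefficient is $\frac12$. These losses are numerically small when $\beta/L_g$ is large, so they limit the guarantees that can be proved rather than predict typical performance. We have not determined the fourth-order coefficient for $\alpha=\frac12,\frac13,\dots$, or the exact exponent at a fixed value of $L_g/\beta$.
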